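\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\expit}{expit}
\DeclareMathOperator{\Ext}{Ext}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}

\title{Efficient Inference for a Mean Missing at Random\\ Below the Minimax Smoothness Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\maketitle

\begin{abstract}
In the worst case, $\sqrt n$-consistent estimation of the mean of an outcome
missing at random requires the smoothness indices of the outcome regression and
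the missingness score to add up to at least half the covariate dimension. We show
that this requirement disappears for almost every realization of the standard
Gaussian models of rough functions. Our estimator computes a second-order
estimate at several bandwidths and extrapolates to bandwidth zero, without
knowing the exponents that govern the bias. Suppose the outcome regression, the
missingness score and the covariate density are unknown smooth transformations of
dependent Gaussian fields, such as Mat\'ern or multifractional fields, whose
roughness is unknown and may vary with the covariates. Then the estimator is
almost surely asymptotically efficient, at every positive smoothness and in every
dimension. This includes cases in which the best attainable rate for either
nuisance function is an arbitrarily small power of $n$. The same estimator, with
the same tuning, is efficient under the minimal H\"older conditions of
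higher-order influence function theory. It also tolerates an unstructured
component of smoothness above a quarter of the dimension, and this threshold
cannot be lowered.
\end{abstract}

\section{Introduction}\label{intro}

Suppose an outcome is recorded for only part of a sample, and that being recorded
is independent of the outcome given $d$ covariates. Efficient estimation of its
mean then involves two nuisance functions, the outcome regression and the
missingness score. First-order doubly robust estimators are efficient if the
product of the two estimation errors is $o_P(n^{-1/2})$. This is a demanding
condition when the functions are rough or $d$ is not small.

D\'iaz, Carone and van der Laan \cite{diaz} weakened it by using a second-order
expansion of the parameter. For continuous covariates the second-order gradient
must be smoothed with a bandwidth $h$, which causes a bias that they call the
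\emph{representation error}. Their theorem needs $h$ to be small enough for this
bias to be negligible and large enough to control the variance, and they leave
the selection of $h$ open. For rough nuisance functions, no bandwidth meets both
requirements.

The worst-case limits of this approach are understood. If the nuisance functions
have H\"older smoothness $\alpha_1$ and $\alpha_2$, uniform $\sqrt n$-consistency
requires $\alpha_1+\alpha_2\ge d/2$ \cite{robins09}, as for integral functionals
of a density \cite{bickel,birge}. Higher-order influence function (HOIF)
estimators \cite{robins08} are efficient when $\alpha_1+\alpha_2>d/2$, and their
empirical version needs no smoothness of the covariate density \cite{liu}. If
only the convergence rates of the initial estimators are known, the product of
rates cannot be improved \cite{bkw,jin}. Recent improvements under additional
structure \cite{bonvini,gu} give $\sqrt n$ inference when one nuisance function
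can be learned faster than $n^{-1/4}$.

In this paper we estimate the representation error instead of requiring it to be
small. The least favorable distributions in \cite{robins09} hide a perturbation
at one very fine scale. The rough functions used in spatial statistics and
Bayesian nonparametrics \cite{stein,vdvvz} have no such distinguished scale. We
prove that for these functions the representation error is, locally in the
covariates, annihilated by a short linear recurrence in $\log h$, up to a
remainder of smaller order than $h^{d/2}$. This holds however slowly the error
itself decreases. Since $h^{d/2}$ can be brought close to $n^{-1/2}$,
extrapolation to $h=0$ restores efficiency. Our main result,
Theorem~\ref{main}, gives one estimator that is efficient throughout the range
covered by \cite{liu}, and also at almost every distribution generated by a large
nonparametric family of Gaussian models, with no restriction relating smoothness
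to dimension. The estimator does not fit a Gaussian model.

Several ingredients have precedents. Extrapolation with unknown exponents goes
back to \cite{aitken,shanks}. The generalized jackknife \cite{schucany,cattaneo}
removes smoothing bias whose exponents are known, and \cite{bibaut} estimate the
order of a smoothing bias in order to select a bandwidth. The closest statistical
precedent we know is the $\sqrt n$-consistent maximum likelihood estimation of
the measurement error variance in parametric Gaussian process models. It is
established in \cite{chen} for the Ornstein--Uhlenbeck process, and in
\cite{tang} for Mat\'ern fields of known smoothness on a grid with $d\le3$, under
an eigenvalue assumption. Datta and Stein \cite{datta} use the power-law behavior
of covariances to decide when a regression slope is consistently estimable under
spatial confounding. We know of no earlier semiparametric efficiency result for
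the present parameter in these models below the threshold $d/2$.

Section~\ref{review} fixes notation. Section~\ref{estimation} constructs the
estimator and bounds its remainder at a fixed distribution. Section~\ref{rough}
contains the efficiency results and two lower bounds, and Section~\ref{discussion}
discusses limitations. Proofs are in the appendix.

\section{Review of First- and Second-Order Estimation Theory}\label{review}

We observe $n$ independent copies of $O=(W,A,AY)\sim P_0$, where
$W\in\cW=[0,1]^d$, $A\in\{0,1\}$ and $Y\in[0,1]$. Write $P_n$ for the empirical
distribution, $Pf=\int f\,\dd P$, and $q_0$ for the density of $W$. Put
\[
g_0(w)=P_0(A=1\mid W=w),\qquad \omega_0=1/g_0,\qquad
\bar Q_0(w)=E_0(Y\mid A=1,W=w).
\]
The parameter is $\psi_0=\Psi(P_0)=\int\bar Q_0q_0$. The model $\cM$ consists of
the distributions for which $g_0q_0$ is bounded away from zero and $q_0$ is
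bounded. We write $C^\alpha$ for the H\"older space of order $\alpha$ and
$\|\cdot\|$ for the Lebesgue $L^2$ norm. \emph{Smooth} means infinitely
differentiable, on a neighborhood when the domain is compact. The positive
constants $c$ and $C$ may change from line to line.

For functions $\omega$ and $\bar Q$, let
$U(\omega,\bar Q)=\bar Q(W)+A\omega(W)\{Y-\bar Q(W)\}$, and let
$U_0=U(\omega_0,\bar Q_0)$. The efficient influence function is
$D^{(1)}(P_0)=U_0-\psi_0$. An estimator is \emph{efficient} at $P_0$ if
\begin{equation}\label{eff}
\hat\psi-\psi_0=P_nD^{(1)}(P_0)+o_P(n^{-1/2}).
\end{equation}
Such an estimator is regular at $P_0$ and attains the nonparametric variance
bound \cite[Chapter 25]{vdv}. For any bounded weight $\chi(W)$, conditioning on
$W$ gives
\begin{equation}\label{R2}
P_0[\chi\{U(\omega,\bar Q)-U_0\}]
=-\int\chi\,(\omega-\omega_0)(\bar Q-\bar Q_0)\,g_0q_0 .
\end{equation}
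With $\chi=1$ this is the remainder of a first-order estimator.

A second-order estimator removes the part of (\ref{R2}) that is visible at
resolution $h$. In doing so it adds noise of order $1/(nh^{d/2})$, and it leaves
a representation error that may be of order $h^{\alpha_1+\alpha_2}$. Both can be
made $o(n^{-1/2})$ only if $\alpha_1+\alpha_2>d/2$.

\section{Extrapolated Second-Order Estimation}\label{estimation}

We first construct an estimator whose only appreciable bias is the representation
error. We then extrapolate it in the bandwidth.

\subsection{Estimator with a Fixed Bandwidth}

Let $K$ be a smooth probability density with compact support in $(0,1)^d$. Let
$\phi(t)$ be the vector of monomials of degree at most $\lfloor d/2\rfloor$, with
the constant first. For $w\in\cW$ and $0<h\le1$ define
\[
K_{w,h}(x)=h^{-d}K\{w+(x-w)/h\},\qquad \phi_{w,h}(x)=\phi\{(x-w)/h\}.
\]
The window of $K_{w,h}$ lies in the cube $(1-h)w+h\cW\subset\cW$, which contains
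$w$, so no boundary correction is needed. For a response $\tilde Y$, the
population local polynomial fit at $w$ is the first coordinate of
\begin{equation}\label{fit}
\theta^*(w)=G_h(w)^{-1}P_0(K_{w,h}\phi_{w,h}\tilde Y),\qquad
G_h(w)=P_0(AK_{w,h}\phi_{w,h}\phi_{w,h}^\top).
\end{equation}
Denote it by $\omega_h(w)$ when $\tilde Y=1$ and by $\bar Q_h(w)$ when
$\tilde Y=AY$. These are the weighted least squares fits of $\omega_0$ and
$\bar Q_0$. For $P_0\in\cM$, the eigenvalues of $G_h(w)$ are bounded above and
away from zero, uniformly in $w$ and $h$. The fits reproduce polynomials, so
Taylor's theorem gives
\begin{equation}\label{approx}
\|\bar Q_h-\bar Q_0\|_\infty\le Ch^{\min(\alpha,\lfloor d/2\rfloor+1)}
\quad\text{if }\bar Q_0\in C^\alpha,
\end{equation}
and likewise for $\omega_h$ if $g_0\in C^\alpha$. The representation error with
weight $\chi$ is
\[
B_\chi(h)=-\int\chi\,(\omega_h-\omega_0)(\bar Q_h-\bar Q_0)\,g_0q_0 .
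\]

Inverting an empirical version of $G_h$ would create a further bias. We avoid it
by stochastic approximation, which here does the work of the higher-order terms
in \cite{liu}. Split the sample into three folds of nearly equal size. Within a
fold, form $T=\lceil\log^3n\rceil$ disjoint batches of size
$n_T=\lfloor n/(3T)\rfloor$, with empirical distributions $P_{n,k}$. Starting
from $\theta_0=0$, with $\eta=1/\log n$, set
\begin{equation}\label{sgd}
\theta_k(w)=\theta_{k-1}(w)+\eta P_{n,k}\big[K_{w,h}\phi_{w,h}
\{\tilde Y-A\phi_{w,h}^\top\theta_{k-1}(w)\}\big],\qquad k=1,\dots,T.
\end{equation}
The first coordinate of $\theta_T$ is the estimate $\hat\omega_h$ or
$\hat{\bar Q}_h$, according to the response. For an observation $O_i$ in one
fold, let $\hat U_{i,h}$ be $U(\hat\omega_h,\hat{\bar Q}_h)(O_i)$, with
$\hat\omega_h$ computed on the next fold in cyclic order and $\hat{\bar Q}_h$ on
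the remaining one. This is the double cross-fitting of \cite{newey,mcclean}.
Define $\hat\psi_\chi(h)=n^{-1}\sum_i\chi(W_i)\hat U_{i,h}$.

\begin{lemma}\label{sampling}
Let $P_0\in\cM$, $0\le\chi\le1$ and $nh^d\ge\log^3n$. Put
$a_h=\|\omega_h-\omega_0\|_\infty+\|\bar Q_h-\bar Q_0\|_\infty$. For all large
$n$, uniformly in $\chi$ and $h$,
\[
E\big|\hat\psi_\chi(h)-P_n(\chi U_0)-B_\chi(h)\big|
\le C\log^4n\left\{\frac{a_h}{\sqrt n}+\frac1{nh^{d/2}}\right\}.
\]
\end{lemma}

The first-order noise $P_n(\chi U_0)$ is the same at all bandwidths.
Extrapolation therefore preserves it and amplifies only the smaller terms.

\subsection{Extrapolation with Unknown Exponents}

Along the bandwidths $2^{-j}h$, a power of the bandwidth is a geometric sequence
in $j$. A sum of powers, possibly multiplied by logarithms, thus satisfies a
linear recurrence. Let $S$ be the shift $(Sy)_j=y_{j+1}$, and let $\Pi_L$ be the
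set of monic polynomials of degree $L$ with all roots in $[0,1-1/L]$. For
$y=(y_0,\dots,y_{2L})$ define
\[
|y|_\pi=\max_{0\le j\le L}|\{\pi(S)y\}_j|,\qquad
\Delta(y)=\min_{\pi\in\Pi_L}|y|_\pi .
\]
For $x\in\R$, write $y-x$ for the vector with entries $y_j-x$. The function
$x\mapsto\Delta(y-x)$ is continuous and tends to infinity with $|x|$. Its
smallest minimizer is the \emph{extrapolated value} $\Ext(y)$. This is a
constrained form of the Shanks transformation \cite{shanks}. The constraint makes
it stable even if exponents coincide or coefficients vanish.

\begin{lemma}\label{stable}
For every $y$ and $x$, $\;|\Ext(y)-x|\le2(2L^2)^L\Delta(y-x)$.
\end{lemma}

\subsubsection{The resulting estimator}

The estimator depends on an integer $J$, whose default value is
\[
J_n=\big\lfloor\{\log_2n-(\log_2n)^{3/4}\}/d\big\rfloor .
\]
Fix a smooth, compactly supported $\chi^\circ\ge0$ whose translates by
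$\mathbb Z^d$ sum to one.

\begin{enumerate}[{Step }1.]
\item \textit{Set the scales.} Put $h=2^{-J}$, $L=\lceil J^{2/3}\rceil$ and
  $\ell=2^{-\sqrt J}$. Let $h_j=2^{-j}h$ for $j=0,\dots,2L$.
\item \textit{Localize.} Let $\cX$ consist of the functions
  $\chi^\circ(w/\ell-i)$, $i\in\mathbb Z^d$, that do not vanish identically on
  $\cW$. They sum to one on $\cW$, and there are at most $C\ell^{-d}$ of them.
\item \textit{Compute fixed-bandwidth estimates.} Compute $\hat\psi_\chi(h_j)$
  for every $\chi\in\cX$ and every $j$.
\item \textit{Extrapolate and add.} Return
  $\hat\psi=\sum_{\chi\in\cX}\Ext\{\hat\psi_\chi(h_0),\dots,\hat\psi_\chi(h_{2L})\}$.
\end{enumerate}

Step 2 allows the exponents to vary over the covariate space. The role previously
played by the representation error now passes to the \emph{extrapolation error}
\[
\cE_J(P_0)=\sum_{\chi\in\cX}\Delta\{B_\chi(h_0),\dots,B_\chi(h_{2L})\}.
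\]

\begin{theorem}\label{oracle}
Suppose that
\begin{enumerate}
\item $P_0\in\cM$, and $g_0,\bar Q_0\in C^\nu$ for some $\nu\in(0,1]$;
\item $c\log n\le J\le J_n$.
\end{enumerate}
Then, for all large $n$,
\[
E\big|\hat\psi-\psi_0-P_nD^{(1)}(P_0)\big|\le
e^{CJ^{2/3}\log J}\left\{\cE_J(P_0)+\frac{h^\nu}{\sqrt n}+\frac1{nh^{d/2}}\right\}.
\]
The constant and the required sample size depend on $P_0$ only through the bounds
in condition 1. In particular, if $\cE_J(P_0)=O(2^{-\kappa J})$ for some
$\kappa>d/2$, then $\hat\psi$ with $J=J_n$ is efficient.
\end{theorem}

\section{Efficiency for Rough Nuisance Functions}\label{rough}

\subsection{Power-Law Fields}

We now describe distributions for which $\cE_J$ is far smaller than the
representation error.

\begin{definition}
A continuous, centered, vector-valued Gaussian field $Z$ on $\cW$ is a
\emph{power-law field} if its covariance has the form
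\[
\Sigma(x,y)=E\{Z(x)Z(y)^\top\}=\Xi\{x,y,\zeta_1(x,y),\dots,\zeta_m(x,y)\},
\]
where $\Xi$ is smooth, $\zeta_i(x,x)=0$, and for $x\ne y$
\[
\zeta_i=\varrho_i^{\gamma_i}\quad\text{or}\quad
\zeta_i=\varrho_i^{\gamma_i}\log\varrho_i,\qquad
\varrho_i(x,y)^2=(x-y)^\top\Gamma_i(x,y)(x-y).
\]
Here each $\gamma_i(x,y)$ is smooth and positive, and each $\Gamma_i(x,y)$ is
smooth and positive definite.
\end{definition}

A Mat\'ern covariance of index $\nu$ equals
$f_1(\varrho^2)+\varrho^{2\nu}f_2(\varrho^2)$ for entire functions $f_1,f_2$,
with a factor $\log\varrho$ in the second term when $\nu$ is an integer. It is
therefore included. So are the powered exponential and generalized Cauchy
covariances, the nonstationary Mat\'ern covariances of \cite{paciorek} with
smooth local anisotropy, and fractional or multifractional Brownian fields with a
smooth Hurst function and origin outside $\cW$. The class is closed under
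stacking independent fields and multiplying by smooth matrix functions. Every
power-law field satisfies
\begin{equation}\label{incr}
E|Z(x)-Z(y)|^2\le C|x-y|^{2\nu}
\end{equation}
for some $\nu\in(0,1]$, which may be arbitrarily small.

We consider distributions $P_0$ with
\begin{equation}\label{model}
(\tilde q,g_0,\bar Q_0)(w)=\Lambda\{w,Z(w),b(w)\},\qquad
q_0=\tilde q\Big/\!\int\tilde q,
\end{equation}
under the following conditions.
\begin{enumerate}[(C1)]
\item $Z$ is a power-law field.
\item The link $\Lambda$ is smooth, with values in
  $(0,\infty)\times(0,1]\times[0,1]$.
\item $b$ is a nonrandom vector-valued function in $C^\alpha$, $\alpha>0$, that
  vanishes near the boundary of $\cW$.
\end{enumerate}
All of these objects are unknown, including the number of components of $Z$. The
three nuisance functions may be driven by the same components, so their
fine-scale fluctuations may be perfectly correlated. The function $b$ is an
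unstructured component that need not obey any scaling law. If it is absent,
$\alpha$ may be taken as large as we please. The conditional law of $Y$ is
otherwise unrestricted. The field is drawn once, and the observations are
independent draws from the resulting fixed $P_0$.

\begin{theorem}\label{scaling}
Assume (C1)--(C3), and let $\nu\le\min(\alpha,1)$ be positive and satisfy
(\ref{incr}). Put $\kappa=\min(d/2+2\nu,\,2\alpha)$. For almost every realization
of $Z$,
\[
\cE_J(P_0)=O(2^{-(\kappa-\epsilon)J})\quad\text{for every }\epsilon>0 .
\]
\end{theorem}

The representation error is only known to be of order about $h^{2\nu}$.
Extrapolation gains a factor $h^{d/2}$, which is exactly what is needed to remove
the dimension from the efficiency condition.

\begin{theorem}\label{main}
The estimator $\hat\psi$ with $J=J_n$ is efficient in the sense of (\ref{eff}) in
each of the following cases:
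\begin{enumerate}[(a)]
\item at every $P_0\in\cM$ with $g_0\in C^{\alpha_1}$ and
  $\bar Q_0\in C^{\alpha_2}$, where $\alpha_1,\alpha_2>0$ and
  $\alpha_1+\alpha_2>d/2$;
\item for almost every realization of $Z$ in any model (\ref{model}) that
  satisfies (C1)--(C3) with $\alpha>d/4$, whatever the roughness of $Z$ and the
  dimension $d$.
\end{enumerate}
In both cases the sample variance $\hat\sigma^2$ of
$\hat U_{1,h},\dots,\hat U_{n,h}$ is consistent for the efficiency bound. If that
bound is positive, Wald intervals based on $\hat\psi$ and $\hat\sigma/\sqrt n$
have asymptotically nominal coverage under $P_0$.
\end{theorem}

The default bandwidth depends only on $n$ and $d$, so no selection is needed.
There is also a range of other valid choices. When $b$ is absent,
Theorems~\ref{oracle} and~\ref{scaling} give efficiency for $h\asymp n^{-\tau}$
whenever $1/(d+4\nu)<\tau<1/d$. This interval always contains $1/(d+2\nu)$, the
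usual choice for estimating a function of smoothness $\nu$. With that choice,
almost surely and for every $\epsilon>0$,
\begin{equation}\label{rate}
\hat\psi-\psi_0-P_nD^{(1)}(P_0)=O_P\big(n^{-1/2-\nu/(2\nu+d)+\epsilon}\big).
\end{equation}
The remainder is thus essentially $n^{-1/2}$ times the nuisance rate, in place of
the square of the nuisance rate.

As an illustration, take $d=5$ and an exponential covariance, so that $\nu=1/2$.
The nuisance rate is $n^{-1/12}$ and the product of rates is $n^{-1/6}$. Over the
corresponding H\"older class no estimator of $\psi_0$ converges faster than
$n^{-2/7}$ \cite{robins09}. Yet for almost every realization our estimator is
efficient, with remainder $O_P(n^{-7/12+\epsilon})$ in (\ref{rate}).

\paragraph{Comparison with Existing Estimators.}
One might suspect that the realizations in (b) are easy enough for existing
theory to apply, or that their truncation bias cancels by chance. The next result
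rules out both explanations.

\begin{proposition}\label{gap}
Let $Z$ be a scalar Mat\'ern field of index $\nu\in(0,1)$. Let $Y$ be binary,
$q_0=1$, $\bar Q_0=\expit Z$ and $g_0=1/(2+\bar Q_0)$.
\begin{enumerate}[(i)]
\item For any estimators $\hat{\bar Q}$ and $\hat g$, the ratio of
  $n^{-\nu/(2\nu+d)}$ to $\min(\|\hat{\bar Q}-\bar Q_0\|,\|\hat g-g_0\|)$ is
  bounded in probability under the joint law of $Z$ and the data.
\item For every nonrandom linear space $V\subset L^2(\cW)$ of dimension $k\ge1$,
  $\;E\inf_{f\in V}\|\bar Q_0-f\|^2\ge ck^{-2\nu/d}$.
\end{enumerate}
\end{proposition}

By (i), if $\nu<d/2$ then no learner reaches the rate $n^{-1/4}$ for either
function, and the product condition fails. Next consider a HOIF estimator of any
order that projects on a fixed space $V$ containing the constants and the initial
estimates of $\omega_0$ and $\bar Q_0$. Since $\omega_0=2+\bar Q_0$, its
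truncation bias \cite[Section 2]{liu} is, up to sign, the squared $L^2(g_0)$
distance from $\bar Q_0$ to $V$. By (ii), the mean of this squared distance is at
least $cn^{-2\nu/d}$ for the dimensions $k=O(n)$ used in $\sqrt n$ inference.
This is of larger order than $n^{-1/2}$ when $\nu<d/4$. Theorem~\ref{main}
applies to the same example for every $\nu$.

\subsection{Sharpness of the Condition on the Unstructured Component}

The classical threshold survives in Theorem~\ref{main}(b) only as a condition on
$b$, and there it cannot be lowered. Take any model (\ref{model}) without $b$ in
which $Y$ is binary, $c_1\le q_0\le1/c_1$ and $c_1\le g_0,\bar Q_0\le1-c_1$ for a
constant $c_1>0$. Let $\mathcal B$ be the set of scalar functions supported in
$[1/4,3/4]^d$ with $C^\alpha$ norm at most $c_1^2/2$. For $b\in\mathcal B$, let
$P_b$ have density $q_0$, missingness score $g_0+b$ and outcome regression
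$g_0\bar Q_0/(g_0+b)$. This is again a model of the form (\ref{model}).

\begin{proposition}\label{sharp}
Let probabilities refer to the joint law of $Z$ and the data. If $\alpha>d/4$,
then $\hat\psi$ with $J=J_n$ satisfies (\ref{eff}) at $P_b$, uniformly over
$b\in\mathcal B$. If $\alpha<d/4$, there is $c>0$ such that every estimator
$\tilde\psi$, even one that is given $Z$, satisfies
\[
\liminf_n\ \sup_{b\in\mathcal B}\
\Pr\{|\tilde\psi-\Psi(P_b)|\ge cn^{-4\alpha/(4\alpha+d)}\}>0 .
\]
\end{proposition}

The second assertion follows from the construction of \cite{birge,robins09},
applied conditionally on $Z$.

\section{Discussion}\label{discussion}

Roughness of the nuisance functions does not by itself prevent efficient
inference. The smoothness threshold is needed only for the part of the roughness
that cannot be predicted from coarser scales. A single estimator exploits this
predictability when it is present and remains efficient under the minimal
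H\"older conditions when it is not.

The results have limitations. Theorem~\ref{main}(b) holds for almost every
realization and, by \cite{robins09}, cannot hold uniformly over a H\"older ball
below the threshold. It requires a smooth link, and it requires the covariate
density to follow (\ref{model}); an arbitrary bounded density is allowed only in
case (a). The dimension is fixed. Finally, the tuning sequences were chosen to
give one theorem for all the models considered. The amplification factor in
Theorem~\ref{oracle}, although $n^{o(1)}$, can be very large, and we make no
claim about performance at moderate sample sizes. A practical version would use a
short recurrence and few weights. Whether similar recurrences hold for the
estimator of \cite{diaz} that smooths on an estimated missingness score remains
open.

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{sampling}}

Fix a training fold and either response. Let $\hat f$ and $f_h$ be the first
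coordinates of $\theta_T$ and $\theta^*$, and put $v=1/(n_Th^d)$. Then
$v\le C\log^3n/(nh^d)\le C$. Recursion (\ref{sgd}) reads
\[
\theta_k-\theta^*=(I-\eta G_h)(\theta_{k-1}-\theta^*)+\eta\xi_k,
\]
where $\xi_k(w)$ is $P_{n,k}-P_0$ applied to the bracket in (\ref{sgd}). Given
the earlier batches, $\xi_k$ has mean zero and second moment at most
$Cv(1+|\theta_{k-1}|^2)$. Since $\theta^*$ is bounded and $\eta\to0$, for large
$n$ we have
\[
E|\theta_k-\theta^*|^2\le(1-c\eta)E|\theta_{k-1}-\theta^*|^2+C\eta^2v .
\]
Also $E\theta_T-\theta^*=-(I-\eta G_h)^T\theta^*$, and $\eta T\ge\log^2n$. Hence,
uniformly in $w$ and $k$,
\begin{equation}\label{moments}
E|\theta_k|^2\le C,\qquad E(\hat f-f_h)^2\le Cv,\qquad |E\hat f-f_h|\le n^{-2}.
\end{equation}

For a fixed $u\in L^2(\cW)$, with $e_1$ the first unit vector,
\[
\int u(\hat f-E\hat f)=\eta\sum_{k=1}^T\int u(w)\,e_1^\top
\{I-\eta G_h(w)\}^{T-k}\xi_k(w)\,\dd w .
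\]
The summands are martingale differences. The $k$th is a centered average, over
batch $k$, of a function of $O$ bounded by
$C\int|u(w)|K_{w,h}(W)\{1+|\theta_{k-1}(w)|\}\,\dd w$. Both
$\int K_{w,h}(x)\,\dd w$ and $P_0K_{w,h}$ are bounded. By the Cauchy--Schwarz
inequality and (\ref{moments}), this function has second moment at most
$C\|u\|^2$. Therefore
\begin{equation}\label{weak}
E\Big\{\int u(\hat f-f_h)\Big\}^2\le C(\eta^2T/n_T+n^{-4})\|u\|^2
\le C\|u\|^2\log^4n/n .
\end{equation}

Now fix an evaluation fold with empirical distribution $P_n'$, and write
$\hat U=U(\hat\omega_h,\hat{\bar Q}_h)$. By (\ref{R2}),
\begin{multline*}
P_n'\{\chi(\hat U-U_0)\}-B_\chi(h)=(P_n'-P_0)\{\chi(\hat U-U_0)\}\\
-\int\chi(\hat\omega_h-\omega_h)(\hat{\bar Q}_h-\bar Q_0)g_0q_0
-\int\chi(\omega_h-\omega_0)(\hat{\bar Q}_h-\bar Q_h)g_0q_0 .
\end{multline*}
We have
$\hat U-U_0=(1-A\hat\omega_h)(\hat{\bar Q}_h-\bar Q_0)+A(\hat\omega_h-\omega_0)(Y-\bar Q_0)$.
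The two estimates are independent, so (\ref{moments}) gives
\begin{equation}\label{consistent}
EP_0(\hat U-U_0)^2\le C(v+a_h^2).
\end{equation}
The first term thus has second moment at most $C(v+a_h^2)/n$. Apply (\ref{weak})
to the second term conditionally on $\hat{\bar Q}_h$, and to the third directly.
Each has second moment at most $C(v+a_h^2)\log^4n/n$. Averaging over the three
folds proves the lemma. \qed

\subsection{Proofs of Lemma \ref{stable} and Theorem \ref{oracle}}

Every $\pi\in\Pi_L$ has $\pi(1)\ge L^{-L}$, and the absolute values of its
coefficients sum to at most $2^L$. Let $\hat x=\Ext(y)$, and let $\pi$ and
$\hat\pi$ attain $\Delta(y-x)$ and $\Delta(y-\hat x)$. Apply
$\pi(S)\hat\pi(S)$ to the constant sequence $(y-x)-(y-\hat x)$ and evaluate at
index zero. The two operators commute, so
\[
\pi(1)\hat\pi(1)|\hat x-x|\le2^L\{\Delta(y-x)+\Delta(y-\hat x)\}
\le2^{L+1}\Delta(y-x).
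\]
This proves Lemma~\ref{stable}.

For Theorem~\ref{oracle}, apply the lemma for each $\chi$ with
$x=P_n(\chi U_0)$. These values sum to $\psi_0+P_nD^{(1)}(P_0)$. Since
$\Delta(y+y')\le\Delta(y)+2^L\max_j|y'_j|$, the absolute remainder is at most
\[
2(2L^2)^L\Big\{\cE_J(P_0)+2^L\sum_{\chi\in\cX}\sum_{j=0}^{2L}
\big|\hat\psi_\chi(h_j)-P_n(\chi U_0)-B_\chi(h_j)\big|\Big\}.
\]
For large $n$ we have $nh_j^d\ge2^{(\log_2n)^{3/4}-2dL}\ge\log^3n$. Thus
Lemma~\ref{sampling} applies, with $a_{h_j}\le Ch^\nu$ by (\ref{approx}) and
$h_j^{-d/2}\le2^{dL}h^{-d/2}$. The factors involving $L$, $\ell^{-d}$ and
$\log n$ are together at most $\exp(CJ^{2/3}\log J)$. This gives the inequality.

If $J=J_n$, then $h=n^{-1/d+o(1)}$ and the exponential factor is $n^{o(1)}$. The
first two terms of the bound are then $o(n^{-1/2})$ when $\kappa>d/2$. So is the
third, because $(nh^d)^{-1/2}\le2^{-(\log_2n)^{3/4}/2}$ and
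$J^{2/3}\log J=o\{(\log n)^{3/4}\}$. \qed

\subsection{A recurrence for local functions of the field}

The next lemma is the key to Theorem~\ref{scaling}. Seen from a distant point, a
local function of $Z$ has an expansion in powers of its scale, in the spirit of
the short-distance expansions of \cite{wilson}. A recurrence removes that
expansion, and only correlations between nearby points remain.

Throughout, $h$, $L$ and $\ell$ are as in Step 1. We fix $\delta\in(0,1)$ and put
$r=h^{1-\delta}$, so that $h\ll r\ll\ell$ as $J\to\infty$.

\begin{lemma}\label{local}
Let $Z$ be a power-law field and let $M>0$. For all large $J$ and every
$w_*\in\cW$ there is $\pi\in\Pi_L$, depending only on $J,w_*,\delta,M$ and the
covariance, with the following property. Let $V\subset\cW$ be measurable and
within distance $C_0\ell$ of $w_*$. Let $t_1,\dots,t_k\in[-2,2]^d$ satisfy
$w+st_l\in\cW$ for $w\in V$ and $0\le s\le h$. Let
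\[
X(w,s)=F\{w,s,Z(w+st_1),\dots,Z(w+st_k)\},
\]
where $F$ is measurable, is smooth in $(s,z)$, and satisfies
$|\partial_s^i\partial_z^aF|\le C_{i,a}r^{-i}$ for all $i\ge0$ and all
multi-indices $a$. Suppose that $X(w,0)=0$ and $EX(w,s)^2\le\sigma^2$. Then
$y_j=\int_VX(w,h_j)\,\dd w$ satisfies
\[
(E|y|_\pi^2)^{1/2}\le C3^L(\sigma r^{d/2}+h^{M/2}).
\]
The constant $C$ and the required size of $J$ depend only on the covariance and
on $\delta,M,k,C_0,C_{i,a}$.
\end{lemma}

\begin{proof}
Fix $w,w'\in V$ with $|w-w'|\ge r$, and fix $s'\in(0,h]$. We study
$\rho(s)=E\{X(w,s)X(w',s')\}$ for $0<s\le h$. All bounds below are uniform in
$w,w',s'$ and the $t_l$.

\emph{Expansion of the covariance.} Write $\gamma_i(w)=\gamma_i(w,w)$, and
consider the variables
\begin{equation}\label{vars}
s/r,\qquad s\log s,\qquad s^{\gamma_i(w)},\qquad s^{\gamma_i(w)}\log s
\qquad(i=1,\dots,m).
\end{equation}
There is a fixed $\delta'>0$ such that each is $O(h^{\delta'})$. Choose an
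integer $N\ge2$ with $N\delta'\ge M$. Call a function of $s$ \emph{expandable} if,
up to $O(h^{N\delta'})$, it is a polynomial of degree less than $N$ in
(\ref{vars}), with bounded coefficients and with constant term equal to its value
at $s=0$. A function whose $i$th derivative is $O(r^{-i})$ for every $i$ is
expandable. By Taylor's theorem, sums, products and smooth functions of
expandable functions are expandable.

Let $\Omega(s)$ be the joint covariance matrix of all the $Z(w+st_l)$ and
$Z(w'+s't_l)$. We claim that its entries are expandable. Entries involving two
points near $w'$ are constant. For one point near $w$ and one near $w'$, the
distance between the points is at least $r/2$. Direct differentiation gives
$|\partial_x^a\zeta_i(x,y)|\le C_a|x-y|^{-|a|}$, since the positive power of
$\varrho_i$ absorbs the logarithms. The same bound follows for $\Sigma$, so the
$i$th derivative of such an entry is $O(r^{-i})$.

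It remains to treat $x=w+st$ and $y=w+st'$. It suffices to expand each
$\zeta=\zeta_i(x,y)$, and we may assume $t\ne t'$. We have
$\varrho(x,y)=s\,u(s)$, where $u(s)/|t-t'|$ is bounded below and has bounded
derivatives of all orders. Also $\gamma(x,y)=\gamma(w)+s\tilde\gamma(s)$, where
$\tilde\gamma$ has bounded derivatives. Thus
\[
\varrho^{\gamma}=s^{\gamma(w)}\exp\{\tilde\gamma(s)\,s\log s\}\,u(s)^{\gamma(x,y)},
\qquad \log\varrho=\log s+\log u(s).
\]
The functions $u^\gamma$ and $u^\gamma\log u$ have bounded derivatives in $s$,
because $|t-t'|^\gamma$ absorbs all powers of $\log|t-t'|$. Hence $\zeta$ is
expandable, and the claim follows.

\emph{Expansion of $\rho$.} We use the Gaussian differentiation formula
\cite{price}. If $f$ is smooth with bounded derivatives, $\Omega_0$ and
$\Omega_1$ are positive semidefinite, and $\xi_\tau$ is centered normal with
covariance $\Omega_0+\tau(\Omega_1-\Omega_0)$, then
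\[
\frac{\dd}{\dd\tau}Ef(\xi_\tau)
=\frac12\sum_{a,a'}(\Omega_1-\Omega_0)_{aa'}E\,\partial_a\partial_{a'}f(\xi_\tau),
\qquad0\le\tau\le1 .
\]
No invertibility is needed. Take $\Omega_0=\Omega(0)$ and $\Omega_1=\Omega(s)$,
and apply the formula repeatedly to the expectation of
$F(w,\tau s,\cdot)F(w',s',\cdot)$. Taylor's theorem in $\tau$ expresses $\rho(s)$
as a polynomial in $s/r$ and the entries of $\Omega(s)-\Omega(0)$, plus
$O[\{s/r+|\Omega(s)-\Omega(0)|\}^N]$. The coefficients are bounded and do not
depend on $s$. So $\rho$ is expandable, and its constant term is $\rho(0)=0$.

At $s=h_j$, each variable in (\ref{vars}) is $2^{-j}$ or $2^{-j\gamma_i(w)}$
times an affine function of $j$ with bounded coefficients. Consequently
\begin{equation}\label{geom}
\rho(h_j)=\sum_{a=1}^{m_0}p_a(j)\lambda_a(w)^j+O(h^M).
\end{equation}
Here $a$ runs over the nonconstant monomials of degree less than $N$, and the
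$p_a$ are polynomials of degree less than $N$ with bounded coefficients. The
functions $\lambda_a$ depend only on the $\gamma_i$. They are Lipschitz on $\cW$,
positive, and bounded above by a constant less than one.

\emph{The recurrence.} With $R=\lfloor L/m_0\rfloor$, put
\[
\pi(x)=x^{L-m_0R}\prod_{a=1}^{m_0}\{x-\lambda_a(w_*)\}^R .
\]
This belongs to $\Pi_L$ for large $J$. Applied to the sequence $j^i\lambda^j$,
the operator $\pi(S)$ gives $(\lambda\partial_\lambda)^i\{\lambda^j\pi(\lambda)\}$.
The point $\lambda=\lambda_a(w)$ is within $C\ell$ of a root of multiplicity at
least $R$, and every linear factor of $\pi$ has modulus at most one there. For
$i<N$ and $j\le L$, the result is therefore at most $CL^N(C\ell)^{R-N}$. This is
$O(h^M)$, because $R\log(1/\ell)\ge cJ^{7/6}$. The remainder in (\ref{geom}) is
multiplied by at most $2^L$.

Let $\tilde X_j(w)$ be the $j$th entry of $\pi(S)$ applied to
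$X(w,h_0),\dots,X(w,h_{2L})$. We have shown that
$|E\{\tilde X_j(w)X(w',s')\}|\le C2^Lh^M$, and hence that
$|E\{\tilde X_j(w)\tilde X_j(w')\}|\le C4^Lh^M$, whenever $|w-w'|\ge r$. For the
remaining pairs, which have measure at most $Cr^d$, the Cauchy--Schwarz inequality
gives the bound $4^L\sigma^2$. Integrating over $(w,w')$ and summing over
$j\le L$ yields $E|y|_\pi^2\le C(L+1)4^L(\sigma^2r^d+h^M)$.
\end{proof}

\subsection{Proof of Theorem \ref{scaling}}

\emph{Reduction to a bounded link.} The paths of $Z$ are bounded, so it suffices
to work on each event $\{\|Z\|_\infty\le M_0\}$, for integers
$M_0\ge\|b\|_\infty$. Compose the last two arguments of $\Lambda$ with smooth,
compactly supported maps that equal the identity on the ball of radius $M_0$. This
leaves $P_0$ unchanged on that event. We may thus assume that
\[
p(w):=(\tilde q,\ \tilde qg_0,\ \tilde qg_0\bar Q_0)(w)
=\tilde\Lambda\{w,Z(w),b(w)\},
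\]
where $\tilde\Lambda$ and all its derivatives are bounded and its second
coordinate is bounded away from zero. Replacing $q_0$ by $\tilde q$ does not
change the fits (\ref{fit}), and it multiplies $\cE_J$ by $\int\tilde q$, which
is bounded above and below. We make this replacement.

\emph{The representation error as a smooth function of local averages.} At
bandwidth $s$, the entries of the matrix and the two vectors in (\ref{fit}) can
be listed as $\int\cK(w,t)p(w+st)\,\dd t$. Here $\cK(w,t)$ is $K(w+t)$ times a
matrix of polynomials in $t$. Put $\bar\cK(w)=\int\cK(w,t)\,\dd t$ and
\[
\mu_s(w)=\int\cK(w,t)\{p(w+st)-p(w)\}\,\dd t .
\]
Both $(\omega_s-\omega_0)(w)$ and $(\bar Q_s-\bar Q_0)(w)$ are rational functions
of $(w,p(w),\mu_s(w))$. They vanish at $\mu=0$, since the fits reproduce
constants. Their arguments lie in a fixed compact set on which the denominators
do not vanish. Multiplying by a smooth cutoff equal to one on this set, we obtain
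\[
B_\chi(s)=\int_\cW\chi(w)\,\Phi\{w,p(w),\mu_s(w)\}\,\dd w,
\]
where $\Phi$ is smooth and compactly supported. As $\Phi$ contains two factors
that vanish at $\mu=0$, all of $\Phi$, $\partial_p\Phi$ and $\partial_\mu\Phi$
vanish there.

\emph{Smoothing $b$.} Extend $b$ by zero. Let $\bar b$ be its convolution at
scale $r$ with a smooth, compactly supported kernel of order greater than
$\alpha$, and let $\tilde b=b-\bar b$. Then $|\tilde b|\le Cr^\alpha$ and
$|\partial^a\bar b|\le C_ar^{-|a|}$, and $\bar b$ is bounded in $C^\nu$. For
large $J$, $\tilde b$ vanishes within a fixed distance of the boundary. Define
\[
\bar p(w)=\tilde\Lambda\{w,Z(w),\bar b(w)\},\qquad
\dot p(w)=\partial_b\tilde\Lambda\{w,Z(w),\bar b(w)\}\,\tilde b(w),
\]
and define $\bar\mu_s$ from $\bar p$ as $\mu_s$ is defined from $p$. Then
$p=\bar p+\dot p+O(r^{2\alpha})$ and $\dot p=O(r^\alpha)$ uniformly. With $\Phi$
and its derivatives evaluated at $(w,\bar p(w),\bar\mu_s(w))$, it follows that
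\begin{multline}\label{three}
B_\chi(s)=\int\chi\Phi\,\dd w
+\int\chi\{\partial_p\Phi-\partial_\mu\Phi\,\bar\cK(w)\}\dot p(w)\,\dd w\\
+\iint\chi\,\partial_\mu\Phi\,\cK(w,t_0)\dot p(w+st_0)\,\dd t_0\,\dd w+O(r^{2\alpha}).
\end{multline}

\emph{Reduction to finitely many field values.} By (\ref{incr}) and Gaussianity,
for $s\le h$ the increments $\bar p(w+st)-\bar p(w)$ are $O(h^\nu)$ in every
finite moment norm. The same is true of $\bar\mu_s(w)$. Expand $\Phi$ and its
first derivatives in $\mu$ about zero, to a fixed order so large that the
remainders are $O(h^\kappa)$ in mean square norm. Write each monomial in
$\bar\mu_s$ as a multiple integral. Up to an error that is $O(r^\kappa)$ in that
norm, (\ref{three}) becomes a finite sum of integrals, over
$t=(t_0,\dots,t_k)\in[-1,1]^{d(k+1)}$, of expressions
\begin{equation}\label{term}
\int\chi(w)f\{w,t,\bar p(w)\}\;\Upsilon(w,s)
\prod_{l=1}^k\{\bar p_{i_l}(w+st_l)-\bar p_{i_l}(w)\}\,\dd w .
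\end{equation}
In the first two terms of (\ref{three}) we have inserted the factor $K(w+t_0)$,
which integrates to one. The function $f$ is smooth with bounded derivatives, and
it vanishes unless every $w+t_l$ lies in $\cW$. There are three cases:
\begin{enumerate}[(i)]
\item $k\ge2$ and $\Upsilon=1$;
\item $k\ge1$ and $\Upsilon$ is a coordinate of $\dot p(w)$;
\item $k\ge1$ and $\Upsilon$ is a coordinate of $\dot p(w+st_0)$.
\end{enumerate}

\emph{Application of Lemma \ref{local}.} In cases (i) and (ii), let $V$ be the
set of $w\in\cW$ in the support of $\chi$ for which every $w+t_l\in\cW$. By
convexity, all evaluation points lie in $\cW$. In case (iii), first substitute
$w-st_0$ for $w$. The factor $\tilde b$ is then evaluated at $w$ and no longer
depends on $s$. Let $V$ be the part of the support of $\tilde b$ within distance
$\sqrt d\,h$ of the support of $\chi$. This set stays away from the boundary.
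Hence, for large $J$, the integral is over $V$ for every $s\le h$, and all
evaluation points lie in $\cW$.

In each case the integrand has the form $X(w,s)$ of Lemma~\ref{local}. The bounds
on its derivatives in $s$ follow from those on $\bar b$ and from
$|\partial^a\chi|\le C_a\ell^{-|a|}\le C_ar^{-|a|}$. It vanishes at $s=0$ because
$k\ge1$. Its mean square norm is $O(h^{2\nu})$ in case (i) and $O(r^\alpha h^\nu)$
otherwise, so we may take $\sigma=Cr^{2\nu}$.

Take $M=2\kappa$ and any $w_*\in\cW$ in the support of $\chi$. The same $\pi$
serves for all terms (\ref{term}) and all $t$, and $|\cdot|_\pi$ is a seminorm.
Minkowski's inequality gives
\[
E\Delta\{B_\chi(h_0),\dots,B_\chi(h_{2L})\}\le C3^L(r^{d/2+2\nu}+r^\kappa)
\le C3^Lr^\kappa .
\]
Summing over $\chi$, we obtain
\begin{equation}\label{mean}
E\,\cE_J(P_0)\le C\ell^{-d}3^Lr^\kappa=2^{-\{(1-\delta)\kappa-o(1)\}J}.
\end{equation}
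Since $\delta>0$ is arbitrary, Markov's inequality and the Borel--Cantelli lemma,
applied over the integers $J$, complete the proof. \qed

\subsection{Proof of Theorem \ref{main}}

In case (a), take $\pi(x)=x^L$. By (\ref{approx}), $\cE_J=O(h^\kappa)$ with
$\kappa=\sum_{i=1}^2\min(\alpha_i,\lfloor d/2\rfloor+1)>d/2$.

In case (b), continuity of the paths gives $P_0\in\cM$. By (\ref{incr}) and
Kolmogorov's continuity theorem, $g_0$ and $\bar Q_0$ almost surely belong to
$C^{\nu'}$ for every $\nu'<\nu$. Theorem~\ref{scaling} applies with $\kappa>d/2$.

In both cases Theorem~\ref{oracle} gives efficiency. The same two theorems give
(\ref{rate}) on substituting $h\asymp n^{-1/(2\nu+d)}$. Finally,
(\ref{consistent}) shows that $n^{-1}\sum_i\{\hat U_{i,h}-U_0(O_i)\}^2\to0$ in
probability. Hence $\hat\sigma^2$ converges to the variance of $U_0$. \qed

\subsection{Proofs of the propositions}

For an integer $k_1$, divide $\cW$ into $N=k_1^d$ congruent cells. Let
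$u_1,\dots,u_N$ be the functions $K(k_1w-i)$, $i\in\{0,\dots,k_1-1\}^d$. They
have disjoint supports, and $\|u_l\|^2=\|K\|^2/N$.

\begin{proof}[Proof of Proposition \ref{gap}]
The reproducing kernel Hilbert space of the Mat\'ern field on $\R^d$ is the
Sobolev space of order $\nu+d/2$, with an equivalent norm \cite{vdvvz}. In that
space $\sum_lx_lu_l$ has norm at most $Ck_1^\nu|x|$. This follows by scaling at
integer orders and interpolating. Thus, for $a=c_0k_1^{-\nu}$ with $c_0$ small,
the kernel $\Sigma(x,y)-a^2\sum_lu_l(x)u_l(y)$ is positive semidefinite. We may
therefore write $Z=Z'+a\sum_l\xi_lu_l$, where $Z'$ is a continuous Gaussian field
and $\xi$ is an independent standard normal vector.

(i) Take $k_1=\lceil n^{1/(2\nu+d)}\rceil$. The Kullback--Leibler divergence
between the laws of $O$ under $Z$ and under $Z'$ is at most $C\|Z-Z'\|^2$. Given
$Z'$, the mutual information $I$ between $\xi$ and the data is thus at most
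$Cna^2\le CN$. Fano's inequality states that an estimator falls within a given
distance of $\xi$ with probability at most $(I+\log2)/\log(1/\beta)$, where
$\beta$ is the largest prior probability of a ball of that radius. For the radius
$\epsilon\sqrt N$ we have $\beta\le(\sqrt e\,\epsilon)^N$. The probability
therefore tends to zero with $\epsilon$, uniformly in $n$ and the estimator.

Given $\hat{\bar Q}$, truncate it to $[\expit(-M_0),\expit M_0]$, take the logit,
subtract $Z'$, and let $\hat\xi$ be the coefficients of the projection on the
functions $au_l$. If $\|Z\|_\infty\le M_0$ and
$\|\hat{\bar Q}-\bar Q_0\|\le\epsilon a$, then
$|\hat\xi-\xi|\le C_{M_0}\epsilon\sqrt N$. Letting $\epsilon\to0$ and then
$M_0\to\infty$ proves the claim for $\hat{\bar Q}$. For $\hat g$, truncate it to
$[1/3,1/2]$ and apply this result to $1/\hat g-2$.

(ii) Take $k_1$ with $2k\le N\le Ck$. Given $Z'$, the coordinates
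$x_l=\int\bar Q_0u_l/\|u_l\|$ are independent. Choose $M_0$ so that
$\|Z'\|_\infty\le M_0$ with probability at least $1/2$. On this event, $x_l$ is
an increasing function of $\xi_l$ with derivative at least $ca\|u_l\|$ on
$[-1,1]$. Its conditional variance is therefore at least $ca^2/N$. The image of
$V$ under the same coordinates has codimension at least $N/2$ in $\R^N$. The
conditional mean squared distance from $x$ to this image is thus at least $ca^2$.
Bessel's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{sharp}]
Let $\alpha>d/4$. Bound (\ref{mean}) depends on $b$ only through its norm and the
distance of its support from the boundary. The quantities on which the constants
in Theorem~\ref{oracle} depend are bounded in probability, uniformly over
$\mathcal B$. The first assertion follows.

Now let $\alpha<d/4$. Take $k_1=\lceil n^{2/(4\alpha+d)}\rceil$ and
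$a=c_0k_1^{-\alpha}$. Put $b=a\sum_l\xi_lu_l$, where the sum is over the cells
inside $[1/4,3/4]^d$ and the $\xi_l$ are independent fair signs, independent of
$Z$. For small $c_0$, $b\in\mathcal B$. Condition on $Z$. Given $W$, the
perturbation moves mass $b(W)$ from $\{A=0\}$ to $\{A=1,Y=0\}$. The second moment
of the likelihood ratio of the mixture of the $P_b^n$ with respect to $P_0^n$ is
therefore
\[
E\Big(1+a^2\sum_l\xi_l\xi_l'v_l\Big)^n,\qquad
v_l=\int u_l^2q_0\Big\{\frac1{g_0(1-\bar Q_0)}+\frac1{1-g_0}\Big\}\le\frac CN,
\]
where $\xi'$ is an independent copy of $\xi$. This is at most
$\prod_l\cosh(na^2v_l)\le\exp(Cn^2a^4/N)\le\exp(Cc_0^4)$. For small $c_0$, the
total variation distance is at most $1/4$. On the other hand,
\[
\Psi(P_b)-\Psi(P_0)=-\int\frac{q_0\bar Q_0}{g_0}\,b
+\int\frac{q_0\bar Q_0}{g_0(g_0+b)}\,b^2 .
\]
The second term is at least $ca^2$. The first has mean zero and standard
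deviation $O(a/\sqrt N)=o(a^2)$. So the two values of the parameter differ by at
least $ca^2/2$ with probability tending to one, uniformly in $Z$. The
probabilities of an error of at least $ca^2/4$ under $P_0^n$ and under the
mixture must then sum to at least $3/4-o(1)$. Averaging over $Z$, and noting that
$a^2\asymp n^{-4\alpha/(4\alpha+d)}$, proves the second assertion.
\end{proof}

\end{document}
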